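# A Short Convergence Proof for the Goldstein–Levitin–Polyak Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

Abstract—**Bertsekas proposed two Armijo step-size rules for the gradient projection method. He showed that limit points are stationary for the first rule when the gradient is Lipschitz continuous, and for both rules when the constraints are bounds on the variables. We give one short proof of both theorems, valid for either rule, any continuously differentiable function, and any closed convex constraint set in a Hilbert space. The extension to general convex sets is known; the contribution is the proof. It uses the projection inequality and the mean value theorem, never compares the points obtained from two step sizes, and yields termination of the line search and stationarity together. We also recover finite identification of the active nonnegativity constraints near a strictly complementary minimum satisfying the second-order sufficient condition, and we treat scaling by bounded, uniformly positive definite matrices.**

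## I. Introduction

The method of Goldstein [1] and of Levitin and Polyak [2] seeks a minimum of a continuously differentiable function $f$ on a closed convex set $Q$ by means of the iteration

$$x_{k+1}=x_k(a_k),\qquad\text{where}\quad x(a)=P_Q[x-a\nabla f(x)] \tag{1}$$

and $P_Q$ is the projection on $Q$. In 1976 Bertsekas [3] proposed two rules that find $a_k$ by backtracking along the arc $x_k(a)$, in the manner of Armijo [4]. His main theorem, the stationarity of all limit points, has two versions. One concerns the first rule, a general $Q$, and a Lipschitz continuous gradient [3, Prop. 1]. The other covers both rules without the Lipschitz condition, but is confined to bound constraints and is proved by a long computation in coordinates [3, Prop. 2 and Appendix]. Gafni and Bertsekas [5] later removed the restriction on $Q$.

Without a Lipschitz condition the step sizes may tend to zero. The usual proof then extracts information from the last rejected step $a_k/\beta$, where $\beta$ is the backtracking factor, and must relate it to another step size. In [5], in Calamai and Moré [6], and in the textbook [7], this is done with a lemma stating that $|x-x(a)|/a$ is nonincreasing in $a$. Kanzow and Mehlitz [8, Prop. 3.5] and De Marchi [9] use instead the fact that $|x-x(a)|$ is nondecreasing. These arguments distinguish the case where the step sizes stay away from zero from the case where they do not. Termination of the line search has to be established separately.

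Olikier and Waldspurger [10] proceed differently, and their approach is continued in [11], [12]. They show that the line search ends after a bounded number of trials throughout a neighborhood of a nonstationary point. For this they choose a tangent descent direction, estimate the distance from $x-a\nabla f(x)$ to $Q$, and deduce a bound on the angle between the step and the gradient. They then show that successive iterates approach each other and obtain a contradiction. The papers [8]–[12] allow nonconvex constraint sets, which we do not, and part of their length is due to this generality.

Our aim is to show that for the theorem of [3] one can do without the monotonicity lemmas, the case distinction, the separate termination proof, and the distance and angle estimates. They are replaced by one observation: *near a nonstationary point, the projection inequality would be false if $[x-x(a)]/a$ were small.* This applies to every trial step, accepted or rejected, so nothing has to be transferred from one step size to another.

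The observation has close precedents. Bertsekas passes to the limit in the projection inequality along accepted steps [3, proof of Prop. 1]. Kanzow and Mehlitz obtain the corresponding lower bound at one fixed point, as $a\to0$, to prove that the line search terminates [8, Lemma 3.3]. We apply it to all nearby points and all trial steps at once, and then the termination argument proves the entire theorem. The plan of working in a neighborhood of a nonstationary point is that of [10], and the principle that a locally uniform decrease excludes a limit point is classical (see Polak [13]).

Section II contains the complete proof. Sections III and IV are supplements on active constraints and scaling. In Section II the space is any real Hilbert space $H$, with inner product $x'y$ and norm $|x|$; derivatives are in the sense of Fréchet, and limit points are taken in norm. Afterwards $H=R^n$.

## II. Convergence of the Generalized Armijo Step-Size Rules

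Let $Q\subset H$ be nonempty, closed, and convex, and let $f:H\to R$ be continuously differentiable. A point $\bar x\in Q$ is *stationary* if

$$\nabla f(\bar x)'(y-\bar x)\ge0,\qquad\forall y\in Q. \tag{2}$$

For $x\in Q$ and $a>0$ we use the abbreviations

$$g=\nabla f(x),\qquad v=\frac{x-x(a)}{a}, \tag{3}$$

so that $x(a)=x-av$. The two acceptance tests of [3], numbered (12) and (22) there, read

$$f(x)-f[x(a)]\ge\sigma a|v|^2, \tag{4}$$

$$f(x)-f[x(a)]\ge\sigma a\,g'v. \tag{5}$$

*Generalized Armijo Step-Size Rules*

Fix $s>0$, $\beta,\sigma\in(0,1)$, and one of the two tests. At a nonstationary $x_k$, the step size $a_k$ is the first of the numbers $s,\beta s,\beta^2s,\dots$ that passes the test with $x=x_k$. At a stationary $x_k$ we take $a_k=0$.

The next result contains Propositions 1 and 2 of [3].

*Proposition 1:* Let $Q$ be closed and convex, $f$ continuously differentiable, and $x_0\in Q$. Under either rule each $a_k$ is found in finitely many trials, and all limit points of the sequence (1) are stationary.

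*Proof:* The projection on a closed convex set is characterized by $[z-P_Q(z)]'[y-P_Q(z)]\le0$ for all $y\in Q$. For $z=x-ag$ this says

$$(g-v)'(y-x+av)\ge0,\qquad\forall y\in Q. \tag{6}$$

The choice $y=x$ gives

$$|v|^2\le g'v,\qquad\text{hence}\quad |v|\le|g|. \tag{7}$$

In particular (5) implies (4). Now fix any nonstationary $\bar x\in Q$ and a point $y\in Q$ with $\nabla f(\bar x)'(y-\bar x)<0$.

*Step 1: Near $\bar x$, the vector $v$ is not small.* Regard the left side of (6) as a function of independent variables $x,v,a$. As $x\to\bar x$ and $v\to0$, it tends to the negative number $\nabla f(\bar x)'(y-\bar x)$, uniformly in $a\in(0,s]$. Since the vector $v$ of (3) satisfies (6), there is a $c>0$ such that

$$|v|\ge c\qquad\text{whenever } x\in Q,\ \ |x-\bar x|\le c,\ \ 0<a\le s. \tag{8}$$

*Step 2: Near $\bar x$, all small steps pass.* By the mean value theorem and (7), there is a point $\xi$ between $x$ and $x(a)$ with

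$$f(x)-f[x(a)]=a\nabla f(\xi)'v,\qquad |\xi-x|\le a|v|\le a|g|. \tag{9}$$

Thus $\xi\to\bar x$ as $x\to\bar x$ and $a\to0$. By continuity of $\nabla f$ at $\bar x$, there is a positive $\delta\le\min\{c,s\}$ such that $|\nabla f(\xi)-g|\le(1-\sigma)c$ whenever $x\in Q$, $|x-\bar x|\le\delta$, and $0<a\le\delta$. For such $x$ and $a$, (8) and (7) give

$$\nabla f(\xi)'v\ \ge\ g'v-(1-\sigma)|v|^2\ \ge\ \sigma g'v, \tag{10}$$

so both tests are passed. Since $\bar x$ was an arbitrary nonstationary point, the search always terminates.

*Step 3: Each iterate near $\bar x$ lowers $f$ by a fixed amount.* If $|x_k-\bar x|\le\delta$, then $x_k$ is nonstationary, because $v=0$ at a stationary point. The search stops no later than the first trial in $(0,\delta]$, so $a_k\ge\beta\delta$. By (4) and (8),

$$f(x_k)-f(x_{k+1})\ge\sigma\beta\delta c^2. \tag{11}$$

If $\bar x$ were a limit point, the nonincreasing sequence $\{f(x_k)\}$ would be bounded below by $f(\bar x)$ and would satisfy (11) infinitely often, which is impossible. Q.E.D.

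A variable initial step $s_k\in[\underline s,s]$, with $\underline s>0$, is covered by requiring also $\delta\le\underline s$. The two corollaries of [3] hold in the same generality as Proposition 1.

*Corollary 1.1:* Let $\{x_k\}\subset Q$ satisfy $f(x_{k+1})\le f[x_k(\bar a_k)]$ for all $k$, where $\bar a_k$ is the step size given at $x_k$ by one of the two rules. Then all its limit points are stationary.

*Proof:* The values $f(x_k)$ are still nonincreasing, and (11) still holds when $|x_k-\bar x|\le\delta$. Q.E.D.

*Corollary 1.2:* The same conclusion holds for iteration (1) if each $a_k$ minimizes $f[x_k(a)]$ over $a\ge0$, or over a fixed interval $[0,\bar a]$ with $\bar a>0$.

*Proof:* Apply Corollary 1.1, with any $s>0$ in the first case and $s=\bar a$ in the second. Q.E.D.

## III. The Case of the Orthant—Identification of Active Constraints

For completeness we derive the local result [3, Prop. 3] from Proposition 1. Let $Q=\{x\in R^n\mid x^i\ge0,\ i=1,\dots,n\}$, so that

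$$x^i(a)=\max\left[0,\ x^i-a\frac{\partial f(x)}{\partial x^i}\right]. \tag{12}$$

Fix $\bar x\in Q$, and put $A=\{i\mid\bar x^i=0\}$ and $S=\{z\in R^n\mid z^i=0,\ i\in A\}$.

*Assumption 1:* The derivative $\partial f(\bar x)/\partial x^i$ is positive for $i\in A$ and zero for $i\notin A$.

*Assumption 2:* The function $f$ is twice continuously differentiable on a neighborhood of $\bar x$ in $Q$, and $\nabla^2f(\bar x)$ is positive definite on $S$.

*Proposition 2:* Under Assumptions 1 and 2 there is a neighborhood $N$ of $\bar x$ in $Q$ with the following property. If $\{x_k\}$ is generated by either rule and $x_l\in N$, then $x_k\in S$ for all $k\ge l+1$, and $x_k\to\bar x$.

The identification argument below follows [3]. In place of the appeal made there to results on steepest descent, we use the familiar level-set argument of the capture theorem in [7].

*Proof:* Choose $\epsilon,L,\mu>0$ so that on $U=\{x\in Q\mid|x-\bar x|\le\epsilon\}$ the gradient has Lipschitz constant $L$ and $u'\nabla^2f(x)u\ge\mu|u|^2$ for all $u\in S$. Since $\nabla f(\bar x)$ is orthogonal to $S$, Taylor's formula gives

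$$f(z)-f(\bar x)\ge\frac\mu2|z-\bar x|^2,\qquad\nabla f(z)'(z-\bar x)\ge\mu|z-\bar x|^2,\qquad\forall z\in U\cap S. \tag{13}$$

By (12) and Assumption 1 we have $\bar x(a)=\bar x$, and therefore $|x(a)-\bar x|\le(1+sL)|x-\bar x|$ for $x\in U$ and $0<a\le s$. Take $0<r\le\epsilon/(1+sL)$. If $x\in Q$, $|x-\bar x|\le r$, and $0<a\le s$, then $x(a)$ and the point $\xi$ of (9) lie in $U$, so $|\nabla f(\xi)-g|\le La|v|$. Hence (10) holds if also $a\le(1-\sigma)/L$. It follows that

$$a_k\ge a_*:=\min\{s,\ \beta(1-\sigma)/L\}\qquad\text{whenever }|x_k-\bar x|\le r.$$

Here a stationary $x_k$ may be assigned $a_k=s$, which does not change $x_{k+1}$.

By Assumption 1 we can reduce $r$ so that $x^i\le a_*\,\partial f(x)/\partial x^i$ for all $i\in A$ and all $x\in Q$ with $|x-\bar x|\le r$. Then (12) shows that

$$|x_k-\bar x|\le r\quad\Longrightarrow\quad x_{k+1}\in U\cap S. \tag{14}$$

Define

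$$N=\{x\in Q\mid|x-\bar x|\le r,\ \ f(x)\le f(\bar x)+\mu r^2/2\}.$$

If $x_k\in N$, then (14), the inequality $f(x_{k+1})\le f(x_k)$, and the first part of (13) give $x_{k+1}\in N\cap S$. Thus all iterates after $x_l$ lie in the compact set $N\cap S$. Any limit point $z$ is stationary by Proposition 1, so $\nabla f(z)'(z-\bar x)\le0$, and the second part of (13) forces $z=\bar x$. Q.E.D.

## IV. Scaling

The proof of Section II also applies to the scaled method of [3, Sec. IV] in $R^n$. Given a symmetric positive definite matrix $M$, let $x(a)$ be the projection of $x-aM^{-1}g$ on $Q$ in the norm $(z'Mz)^{1/2}$. Define $v$ by (3), replace $|v|^2$ by $v'Mv$ in (4), and leave (5) unchanged. Iteration $k$ uses a matrix $M_k$ for all its trials.

*Proposition 3:* If the eigenvalues of all the $M_k$ lie in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$, then Proposition 1 holds for the scaled method.

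*Proof:* Relations (6) and (7) become

$$(g-Mv)'(y-x+av)\ge0,\qquad\lambda|v|^2\le v'Mv\le g'v,\qquad|v|\le|g|/\lambda.$$

Since $|Mv|\le\Lambda|v|$, Step 1 gives (8) with $c$ independent of $M$. In Step 2 we have $|\xi-x|\le a|g|/\lambda$, so $\delta$ can be chosen independently of $M$ to make $|\nabla f(\xi)-g|\le(1-\sigma)\lambda c$. Then

$$\nabla f(\xi)'v\ge g'v-(1-\sigma)\lambda|v|^2\ge\sigma g'v.$$

Step 3 applies with $\sigma\beta\delta\lambda c^2$ on the right of (11). Q.E.D.

## V. Conclusions

For a continuously differentiable function on a closed convex set, both Armijo rules are governed by the bound (8), which is read off from the projection inequality by continuity. Near a nonstationary point this bound does two things: it makes all small steps acceptable, and it makes the accepted step lower the cost by a fixed amount. No Lipschitz condition, compactness, special form of the constraints, or monotonicity along the projection arc enters the proof that limit points are stationary.
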